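# On the degree of weights certifying necessary efficiency in interval multiobjective linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multiobjective linear programs in which $k$ objective coefficients range over intervals. The sufficient condition of Bitran and Hladík for necessary efficiency asks for one weight vector that serves all realizations. We study how far it can be improved by letting the weights be polynomials in the uncertain coefficients. Degree $2^k-1$ always makes the condition exact. Our main result is that exponential degree cannot be avoided. For every even $k$ we construct a non-degenerate basic solution that is necessarily efficient and needs degree at least $2^{k/2}-1$. The example has $O(k^2)$ variables, constraints and objectives, and its data have $O(2^k)$ digits. For problems with all intervals in one objective, we determine the worst-case number of leaves of an optimal branch & bound tree that fixes intervals at their endpoints and stops on weights of degree $d\le k$. It is exactly $2^{k-d}$, and it is attained with small integer data. None of the bounds uses a complexity assumption.

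**Keywords:** *Multiobjective linear programming, interval matrix, necessary efficiency, weighted sum, degree lower bound.*

## 1 Introduction

Suppose that the objective coefficients of a multiobjective linear programming (MOLP) problem are known only up to intervals. The safest solutions are then the necessarily efficient ones, which stay efficient whatever the true coefficients are. Bitran [7] tested this property by branch & bound, and Ida [13] refined his method; see [16] for a survey. Hladík [10, 11] proved that the test is co-NP-complete even for non-degenerate basic solutions. In [10] he also gave a sufficient condition in the form of one linear system, extending Bitran's stopping criterion to degenerate points.

A point is necessarily efficient if, for each realization, it maximizes some positively weighted sum of the objectives. The sufficient condition requires the same weights for all realizations. The natural way to strengthen it is to let the weights depend on the realization, and we ask how complicated this dependence has to be. Let $k$ be the number of intervals of positive width.

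* Weights that are polynomials of degree at most $2^k-1$ always suffice (Theorem 1).
* For even $k$, degree $2^{k/2}-1$ can be necessary at a non-degenerate basic solution of a problem with dimensions $O(k^2)$. If the interval matrix of this problem is cut into $N$ convex pieces with weights of degree at most $d$ on each, then $N(d+1)\ge 2^{k/2}$ (Theorem 2). The data have $O(2^k)$ digits, so the bound is exponential in $k$ and superpolynomial in the dimensions, but not in the input length.
* If all intervals lie in one objective, degree $k$ suffices. Branching on endpoints with weights of degree $d\le k$ then takes exactly $2^{k-d}$ leaves in the worst case (Theorem 3). This example has dimensions $O(k)$ and integer data of absolute value at most 4.

Solutions that depend on uncertain data have been studied in several settings. Rohn & Kreslová [17] showed that a system of linear inequalities with independent interval entries, if solvable for all realizations, has a common solution. The system for the weights has dependent entries, so their theorem does not apply. Efficiency concepts with interval costs and interval weights are compared in [12]. Bliman [8] proved that strictly feasible matrix inequalities depending continuously on a parameter from a compact set have polynomial solutions; his argument gives no uniform bound on the degree. Robust optimization uses affine [2], piecewise constant [4] and polynomial [6] decision rules, and Bertsimas & Goyal [5] proved limits for the affine ones. When the uncertainty does not multiply the adjustable variables, multilinear interpolation gives rules of degree $k$ on a box, so Theorem 2 has no analogue there. We know of no earlier degree bounds for necessary efficiency.

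Section 2 fixes the terminology. Section 3 contains the upper bound and Section 4 the main construction. Branch & bound is treated in Section 5. The symbol $e$ stands for an all-ones vector, and vector inequalities are understood entrywise.

## 2 Preliminaries

Let $\mathcal M=\{x\in\mathbb R^n\mid Ax\le b\}$ and let $\boldsymbol C$ be an $s\times n$ interval matrix. We consider the problems

$$\max_{x\in\mathcal M}\ Cx,\qquad C\in\boldsymbol C .$$

Denote by $t_1,\dots,t_k$ the entries whose intervals have positive width, and by $C(t)$ the corresponding realization. The $2^k$ realizations with every $t_j$ at an endpoint are the *extreme matrices*. A point $x^*\in\mathcal M$ is *efficient* for $C$ if no $x\in\mathcal M$ satisfies $Cx\ge Cx^*$ and $Cx\ne Cx^*$. It is *necessarily efficient* if it is efficient for all $C\in\boldsymbol C$.

The normal cone of $\mathcal M$ at $x^*$ is generated by the active rows of $A$. Write it as $\{y\mid Dy\le0\}$. By the weighted sum theorem [9], $x^*$ is efficient for $C$ if and only if some $\lambda\in\mathbb R^s$ satisfies

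$$DC^T\lambda\le0,\qquad\lambda>0. \tag{1}$$

Such a $\lambda$ is a *weight vector* for $C$.

A *weight rule* on a set $\mathcal S\subseteq\boldsymbol C$ is a vector $\lambda(t)$ of real polynomials that is a weight vector for $C(t)$ whenever $C(t)\in\mathcal S$. Its *degree* is the largest total degree of its entries. Rescaling the intervals to $[0,1]$ does not change the degree. Weights are not normalized, so rational functions with a common nonvanishing denominator are covered too.

The sufficient condition [10, Theorem 2] is solvability of

$$M\lambda\le0,\qquad\lambda\ge e, \tag{2}$$

where $M$ is the entrywise maximum of $DC^T$ over $\boldsymbol C$. The objectives vary independently, so for $\lambda>0$ the entrywise maximum of $DC^T\lambda$ is $M\lambda$. Hence (2) is solvable exactly when there is a weight rule of degree $0$ on $\boldsymbol C$.

The following lemma lets us design examples directly in the space of weights.

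**Lemma 1.** *Let $G\in\mathbb R^{r\times s}$, $H\in\mathbb R^{r\times k}$ and $i(1),\dots,i(k)\in\{1,\dots,s\}$, and let each $t_j$ range over an interval of non-negative numbers. There is an interval MOLP problem with $s$ objectives, $k+r$ variables, $k+r$ constraints and interval entries $t_1,\dots,t_k$, and a non-degenerate basic solution $x^*$, such that $\lambda>0$ is a weight vector for $C(t)$ if and only if*

$$G\lambda+Hw\ge0,\qquad\text{where } w_j:=t_j\lambda_{i(j)} . \tag{3}$$

*The intervals lie in distinct columns. Up to sign, all other data are $0$, $1$ or entries of $G$ and $H$.*

*Proof.* Let $T(t)$ be the $s\times k$ matrix with $t_j$ in position $(i(j),j)$ and zeros elsewhere. Put

$$C(t):=\begin{pmatrix}T(t)&G^T\end{pmatrix},\qquad A:=\begin{pmatrix}I&-H^T\\0&I\end{pmatrix},\qquad b:=0,\qquad x^*:=0 .$$

The matrix $A$ is nonsingular, so $x^*$ is basic and non-degenerate, and we may take

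$$D=-(A^T)^{-1}=-\begin{pmatrix}I&0\\H&I\end{pmatrix}.$$

Since $C(t)^T\lambda=(w,G\lambda)$, system (1) consists of $\lambda>0$, $w\ge0$ and (3). The inequality $w\ge0$ holds automatically. $\square$

Equations are written in (3) as pairs of inequalities. If a bounded feasible set is preferred, the inactive constraint $-e^TAx\le1$ turns $\mathcal M$ into a simplex.

## 3 Polynomial weights: an exact condition

The equivalence of (i) and (ii) below goes back to Bitran [7]. The new part is (iii).

**Theorem 1.** *For $x^*\in\mathcal M$, the following are equivalent:*

(i) *$x^*$ is necessarily efficient;*

(ii) *$x^*$ is efficient for all extreme matrices;*

(iii) *there is a weight rule on $\boldsymbol C$ of degree at most $2^k-1$.*

*If all intervals lie in one objective, then $2^k-1$ may be replaced by $k$.*

*Proof.* Only (ii) $\Rightarrow$ (iii) needs an argument. Rescale so that $t\in[0,1]^k$, and use induction on $k$. For $k=0$ the claim is the weighted sum theorem.

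Let $k\ge1$, write $t=(t',t_k)$, and let $t_k$ lie in objective $i$. By induction there are weight rules $\mu(t')$ and $\nu(t')$ of degree at most $2^{k-1}-1$ for the matrices $C(t',0)$ and $C(t',1)$, respectively. Define

$$\lambda:=(1-t_k)\,\nu_i\,\mu+t_k\,\mu_i\,\nu . \tag{4}$$

This vector is positive on $[0,1]^k$ and has degree at most $2^k-1$. Moreover, $\lambda_i=\mu_i\nu_i$. Row $i$ of $C(t)$ is affine in $t_k$, and the other rows do not depend on $t_k$. Comparing the contributions of the individual rows gives

$$C(t)^T\lambda=(1-t_k)\,\nu_i\,C(t',0)^T\mu+t_k\,\mu_i\,C(t',1)^T\nu . \tag{5}$$

Hence $DC(t)^T\lambda\le0$.

If all intervals lie in objective $i$, scale the weight vectors of the extreme matrices so that their $i$-th entry is $1$. Formula (4) preserves this property and then raises the degree by at most one in each step. $\square$

**Remark 1.** Theorem 1 yields a hierarchy of linear systems that starts with (2). Let $\mathcal H_d$ be the set of non-negative combinations of products of at most $d$ factors of the form $t_j$ or $1-t_j$. Look for $\lambda(t)$ of degree at most $d$ such that all entries of $\lambda(t)-e$ and $-DC(t)^T\lambda(t)$ belong to $\mathcal H_{d+1}$. This is a linear system in the unknown coefficients, and it has polynomial size if $d$ is fixed and $D$ is given. Its solvability implies necessary efficiency, and for $d=0$ it is equivalent to (2).

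For $d=2^k-1$ the system is solvable whenever $x^*$ is necessarily efficient. To see this, start the induction with weight vectors that are at least $e$, and use (4), (5) and the identity $\nu_i\mu-e=(\nu_i-1)\mu+(\mu-e)$.

**Remark 2.** It matters that each parameter belongs to one objective only. Suppose that the normal cone is the non-negative quadrant and $C(t)^T\lambda=t\,(\lambda_1-3\lambda_2,\ \lambda_1-\lambda_2)^T$ with $t\in[-1,1]$. Every $t$ has a weight vector. However, $t>0$ requires $\lambda_1\ge3\lambda_2$ and $t<0$ requires $\lambda_1\le\lambda_2$, so the weights cannot even be chosen continuously.

**Example 1.** Let $\mathcal M$ be given by $x_1+x_2\le2$ and $2x_1+x_2\le3$, and let $x^*=(1,1)^T$. Take the objectives $tx_1$ and $x_2$ with $t\in[1,4]$. A positive $\lambda$ is a weight vector if and only if $\lambda_2\le t\lambda_1\le2\lambda_2$. No vector serves both $t=1$ and $t=4$, so (2) fails. The rule $\lambda(t)=(1,t)^T$ shows that $x^*$ is necessarily efficient.

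## 4 An exponential lower bound on the degree

Let $k=2p$. We build a system of the form (3) that has a positive solution for every $t$. When all parameters equal the same test value, every solution is forced to carry out a binary search for that value. The last bit found is the sign of a linear function of the weights, and it alternates along the $2^p$ test values.

The construction uses widely separated scales. Doubly exponential data play a similar role in the lower bound of Allamigeon et al. [1] for interior point methods. Put

$$Q_l:=10^{4^{p-l}}\quad(l=0,\dots,p),\qquad q_l:=Q_l^3\quad(l=1,\dots,p).$$

Then $Q_l\ge10$ and $Q_{l-1}=Q_l^4=q_lQ_l$. Consequently,

$$q_{l+1}\cdots q_p\le Q_l . \tag{6}$$

Let $\Theta_l$ be the set of the numbers $q_1^{z_1}\cdots q_l^{z_l}$ with $z\in\{\pm1\}^l$; in particular, $\Theta_0=\{1\}$.

We denote the coordinates of $Y\in\mathbb R^3$ by $a(Y),b(Y),h(Y)$ and define

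$$\mathcal K:=\{Y\ge0\mid h(Y)^2\le a(Y)b(Y)\},\qquad v(\theta):=(\theta,\theta^{-1},1)^T,\qquad S_l:=\operatorname{diag}(q_l,q_l^{-1},1).$$

The points $v(\theta)$, $\theta>0$, lie on the boundary of the cone $\mathcal K$, and $S_l^{\pm1}v(\theta)=v(q_l^{\pm1}\theta)$.

We first need a short linear description of a cone that contains the points $v(\theta)$, $\theta\in\Theta_l$, and lies in $\mathcal K$. We use a hyperbolic version of the folding construction of Ben-Tal & Nemirovski [3]; see also [14]. Let $\mathcal P_l$ be the set of vectors $(a_1,b_1,h)^T$ that extend to a solution of

$$
\begin{gathered}
a_{l+1}=b_{l+1}=h\ge0,\\
a_i+b_i=q_ia_{i+1}+q_i^{-1}b_{i+1},\qquad a_i\ge q_i^{-1}b_{i+1},\qquad b_i\ge q_i^{-1}b_{i+1}\qquad(i=1,\dots,l).
\end{gathered}\tag{7}
$$

**Lemma 2.** *We have $\mathcal P_l\subseteq\mathcal K$. Every nonzero non-negative combination of the points $v(\theta)$, $\theta\in\Theta_l$, extends to a solution of (7) with all entries positive.*

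*Proof.* By downward induction, all $a_i$ and $b_i$ in (7) are non-negative. The equation in (7) gives

$$a_ib_i-a_{i+1}b_{i+1}=(a_i-q_i^{-1}b_{i+1})(b_i-q_i^{-1}b_{i+1})\ge0 .$$

Thus $a_1b_1\ge h^2$, which proves the inclusion.

Put $\rho_{l+1}:=1$ and $\rho_i:=(q_i\rho_{i+1})^{\pm1}$. As the signs vary, $\rho_i$ runs through all the products $q_i^{\pm1}\cdots q_l^{\pm1}$, so $\rho_1$ runs through $\Theta_l$. By (6) we have $q_i\rho_{i+1}>1$. Therefore $a_i:=\rho_i$, $b_i:=\rho_i^{-1}$, $h:=1$ is a positive solution of (7) extending $v(\rho_1)$. The claim for combinations follows because (7) is linear and homogeneous. $\square$

We now describe the main system. Its unknowns are a scalar $\lambda_0$, vectors $U^l,V^l,W^l\in\mathbb R^3$ for $l=1,\dots,p$, and a separate copy of the auxiliary variables of (7) for each of these vectors. Together they form the vector $\lambda$. With the abbreviations

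$$X^0:=\lambda_0\,v(1),\qquad X^l:=S_l^{-1}U^l+S_lW^l,$$

the constraints for $l=1,\dots,p$ are

$$
\begin{gathered}
U^l+V^l+W^l=X^{l-1},\qquad U^l,V^l,W^l\in\mathcal P_{l-1},\\
a(V^l)=t_{2l-1}\,b(U^l),\qquad a(W^l)=t_{2l}\,b(V^l).
\end{gathered}\tag{8}
$$

Every $t_j$ ranges over $[Q_0^{-2},Q_0^2]$. Each parameter multiplies a single unknown, so (8) has the form (3). It has $O(p^2)$ unknowns and constraints.

**Lemma 3.** *For every $t>0$, system (8) has a solution $\lambda>0$.*

*Proof.* Put $\lambda_0:=1$. Suppose that $X:=X^{l-1}$ is a nonzero non-negative combination of the points $v(\theta)$, $\theta\in\Theta_{l-1}$. This holds for $l=1$, and it implies $X>0$. Choose $\alpha,\beta,\gamma>0$ with sum $1$ such that

$$\frac\beta\alpha=t_{2l-1}\frac{b(X)}{a(X)},\qquad\frac\gamma\beta=t_{2l}\frac{b(X)}{a(X)} .$$

Put $U^l:=\alpha X$, $V^l:=\beta X$ and $W^l:=\gamma X$. The equations in (8) hold, and Lemma 2 supplies positive auxiliary variables. The vector $X^l=\alpha S_l^{-1}X+\gamma S_lX$ is a nonzero non-negative combination of the points $v(\theta)$, $\theta\in\Theta_l$, so the induction continues. $\square$

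Define the linear function $f(\lambda):=h(W^p)-h(U^p)$.

**Lemma 4.** *Let $z\in\{\pm1\}^p$, $\theta:=q_1^{z_1}\cdots q_p^{z_p}$ and $t:=\theta^2e$. Every solution of (8) with $\lambda_0=1$ satisfies $z_pf(\lambda)>0.99$.*

*Proof.* Put $\theta_l:=q_1^{z_1}\cdots q_l^{z_l}$ and

$$\varphi_l(Y):=\theta_l^{-1}a(Y)+\theta_l\,b(Y)-2h(Y).$$

This linear function is non-negative on $\mathcal K$ and vanishes at $v(\theta_l)$. Since $h(X^l)=h(X^{l-1})-h(V^l)$, we have $h(X^l)\le1$ for all $l$.

Let $Z^l:=U^l$ if $z_l=-1$, and $Z^l:=W^l$ if $z_l=1$. We prove by induction that, for $l=1,\dots,p$,

$$\varphi_l(X^l)\le Q_l^{-1},\qquad h(Z^l)\ge h(X^{l-1})-8Q_l^{-4}. \tag{9}$$

The first inequality also holds for $l=0$, because $\varphi_0(X^0)=0$.

Fix $l\ge1$ and drop the superscript from $U^l,V^l,W^l$. Write

$$\eta:=Q_{l-1}^{-1}=Q_l^{-4}\le10^{-4},\qquad\tilde a:=\theta_{l-1}^{-1}a,\qquad\tilde b:=\theta_{l-1}b .$$

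By Lemma 2, the vectors $U,V,W$ lie in $\mathcal K$. Their values of $\varphi_{l-1}$ are therefore non-negative, and by induction these values sum to at most $\eta$. So each of the three vectors satisfies $\tilde a+\tilde b\le2h+\eta$. It also satisfies $2h\le2(\tilde a\tilde b)^{1/2}\le2\tilde a+\tilde b/2$, and the same with $\tilde a$ and $\tilde b$ interchanged. Hence, for each of $U,V,W$,

$$\tilde a+\tilde b\le3,\qquad\tilde b\le2\tilde a+2\eta,\qquad\tilde a\le2\tilde b+2\eta . \tag{10}$$

With $\kappa:=(\theta/\theta_{l-1})^2$, the last two equations of (8) read

$$\tilde a(V)=\kappa\,\tilde b(U),\qquad\tilde a(W)=\kappa\,\tilde b(V). \tag{11}$$

Suppose first that $z_l=-1$. By (6), $\kappa\le(Q_l/q_l)^2=\eta$. Using (10) and (11) alternately, we obtain

$$\tilde a(V)\le3\eta,\qquad\tilde b(V)\le8\eta,\qquad\tilde a(W)\le8\eta^2,\qquad\tilde b(W)\le16\eta^2+2\eta\le3\eta .$$

On $\mathcal K$ we have $h\le(\tilde a+\tilde b)/2$. Thus $h(V)+h(W)\le8\eta$, which is the second inequality in (9). Next, $\theta_l=\theta_{l-1}/q_l$ gives

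$$
\begin{aligned}
\varphi_l(S_l^{-1}U)&=\varphi_{l-1}(U),\\
\varphi_l(S_lW)&=q_l^2\,\tilde a(W)+q_l^{-2}\,\tilde b(W)-2h(W)\le q_l^2\,\tilde a(W)+\varphi_{l-1}(W).
\end{aligned}
$$

Adding the two lines, we get

$$\varphi_l(X^l)\le\eta+8q_l^2\eta^2=Q_l^{-4}+8Q_l^{-2}\le Q_l^{-1}.$$

Suppose now that $z_l=1$. Then $\kappa^{-1}\le\eta$, and (11) reads $\tilde b(V)=\kappa^{-1}\tilde a(W)$, $\tilde b(U)=\kappa^{-1}\tilde a(V)$. The same computation applies after interchanging $\tilde a$ with $\tilde b$, $U$ with $W$, and $S_l$ with $S_l^{-1}$. This proves (9).

Since $h(X^l)\ge h(Z^l)$ for all $l$, it follows from (9) that

$$h(Z^p)\ge1-8\sum_{l=1}^pQ_l^{-4}>0.999 .$$

Together with $h(U^p)+h(W^p)\le1$, this gives $z_pf(\lambda)>0.99$. $\square$

**Theorem 2.** *For every even $k\ge2$ there is an interval MOLP problem with $k$ interval entries, with $O(k^2)$ variables, constraints and objectives, and with rational data of $O(2^k)$ digits, which has a non-degenerate basic solution $x^*$ with the following properties.*

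(i) *The point $x^*$ is necessarily efficient.*

(ii) *If $\boldsymbol C$ is covered by $N$ convex subsets, each having a weight rule of degree at most $d$, then $N(d+1)\ge2^{k/2}$.*

*In particular, every weight rule on $\boldsymbol C$ has degree at least $2^{k/2}-1$.*

*Proof.* Apply Lemma 1 to (8). No numerator or denominator in the data exceeds $Q_0^2=10^{2\cdot2^k}$. Lemma 3 gives (i).

Consider the $2^p$ test matrices $C(\theta^2e)$, $\theta\in\Theta_p$. By (6) they belong to $\boldsymbol C$, and they lie on one line. If two sign vectors first differ in position $l$, then by (6) the one with $z_l=1$ gives a value of $\theta$ that is larger by a factor of at least $(q_l/Q_l)^2>1$. The order along the line is therefore the lexicographic order of $z$. In particular, $z_p$ alternates along the line.

A convex subset of $\boldsymbol C$ contains a block of consecutive test matrices, say $u$ of them. Let $\lambda(t)$ be a weight rule of degree at most $d$ on this subset. Then $\tau\mapsto f(\lambda(\tau e))$ is a univariate polynomial of degree at most $d$. By Lemma 4, applied to $\lambda/\lambda_0$, it takes nonzero values of alternating signs at $u$ points. Hence $u\le d+1$. All $2^p$ test matrices are covered, so $N(d+1)\ge2^p$. $\square$

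Theorems 1 and 2 together determine the worst-case degree up to a constant factor in the exponent.

**Corollary 1.** *Let $d(k)$ be the least $d$ such that every necessarily efficient solution of every problem with at most $k$ interval entries has a weight rule of degree at most $d$. Then*

$$2^{\lfloor k/2\rfloor}-1\le d(k)\le2^k-1 .$$

*No bound polynomial in the numbers of variables, constraints and objectives holds, even for non-degenerate basic solutions.*

The lower bound concerns the existence of a rule. It therefore applies to the hierarchy of Remark 1 and equally to any other way of verifying polynomial weights, such as sums of squares.

**Remark 3.** The equations in (8) are not the cause of the high degree. Replace $G$ by $G+\varepsilon ee^T$ in Lemma 1. For $\varepsilon>0$, the solutions from Lemma 3 satisfy (1) strictly, and for small $\varepsilon$ Theorem 2(ii) still holds. Otherwise, letting $\varepsilon\to0$ and using compactness, we would obtain a solution $\lambda\ge0$ of (8) at a test matrix with $e^T\lambda=1$ and $z_pf(\lambda)\le0$. In (8), $\lambda_0=0$ forces all unknowns to vanish. So $\lambda_0>0$, contrary to Lemma 4.

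## 5 Branch & bound

Theorem 2(ii) bounds the number of leaves of any method that splits intervals and stops when a piece has a weight rule of degree at most $d$. Bitran's method [7] branches differently: it fixes columns of $\boldsymbol C$ at their lower or upper bounds. For problems with at most one interval in each column, such as those from Lemma 1, this means fixing single intervals at their endpoints.

We cover both kinds of branching by one definition. A *certificate of degree $d$* is a family of interval matrices contained in $\boldsymbol C$, called *leaves*, such that each leaf has a weight rule of degree at most $d$ and each extreme matrix of $\boldsymbol C$ lies in some leaf. By Theorem 1, a certificate proves necessary efficiency. The stopping criterion (2) corresponds to $d=0$.

The hard instances in [10] have all their intervals in one objective. For such problems the trade-off between branching and degree can be found exactly. The lower bound adapts the parity argument of Minsky & Papert [15].

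**Theorem 3.** *Consider problems with $k\ge1$ interval entries, all in one objective, and let $0\le d\le k$.*

(i) *Every necessarily efficient solution has a certificate of degree $d$ with $2^{k-d}$ leaves.*

(ii) *There is such a problem with $k+1$ objectives, $5k$ variables, $5k$ constraints and integer data of absolute value at most $4$, and a necessarily efficient non-degenerate basic solution, for which every certificate of degree $d$ has at least $2^{k-d}$ leaves. Moreover, every weight rule on its matrix $\boldsymbol C$ contains at least $2^k$ different monomials in $t$.*

*Proof.* For (i), fix $k-d$ intervals at their endpoints in all possible ways, and apply the last assertion of Theorem 1.

For (ii), take weights $\lambda_0,\dots,\lambda_k$ and $w_j=t_j\lambda_0$ with $t_j\in[0,1]$. Apply Lemma 1 to the $4k$ linear inequalities

$$|\lambda_j-\lambda_{j-1}|\le w_j,\qquad|\lambda_j+\lambda_{j-1}-3\lambda_0|\le\lambda_0-w_j\qquad(j=1,\dots,k).$$

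Normalize $\lambda_0=2$ and write $\lambda_j=3+\xi_j$, so that $\xi_0=-1$. The system becomes

$$|\xi_j-\xi_{j-1}|\le2t_j,\qquad|\xi_j+\xi_{j-1}|\le2(1-t_j).$$

It is solved by $\xi_j:=(1-2t_j)\xi_{j-1}\in[-1,1]$, so $x^*$ is necessarily efficient. For $t\in\{0,1\}^k$ this is the only solution. Hence, at an extreme matrix, $3\lambda_0-2\lambda_k$ has the sign $(-1)^{t_1+\dots+t_k}$ for every weight vector.

Take a leaf that contains an extreme matrix. The extreme matrices in it correspond to the vertices of a face of $[0,1]^k$. Let $J$ be the set of free coordinates of this face. Let $\lambda(t)$ be a weight rule on the leaf, and let $g$ be the restriction of $3\lambda_0(t)-2\lambda_k(t)$ to the face. Replace every positive power of each $t_j$ in $g$ by $t_j$. This keeps the values at the vertices and does not increase the degree or the number of monomials.

For $L\subseteq J$, the coefficient of $\prod_{j\in L}t_j$ in the resulting polynomial is

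$$\sum_{I\subseteq L}(-1)^{|L\setminus I|}\,g(\mathbf 1_I),$$

where $\mathbf 1_I$ is the indicator vector of $I$. All summands are nonzero and have the same sign, so the coefficient is nonzero.

Taking $L=J$ gives $|J|\le d$. Thus a leaf contains at most $2^d$ extreme matrices, and at least $2^{k-d}$ leaves are needed. For a rule of any degree on the whole of $\boldsymbol C$, the same computation with $J=\{1,\dots,k\}$ gives $2^k$ monomials. $\square$

**Example 2.** With the original criterion (2), two objectives already force complete enumeration. Apply Lemma 1 to the equation $\lambda_2=\lambda_1+\sum_j2^{j-1}w_j$, where $w_j=t_j\lambda_1$ and $t_j\in[0,1]$. The problem has $k+2$ variables. The weight vectors for $C(t)$ are the positive multiples of

$$\Bigl(1,\ 1+\sum_{j=1}^k2^{j-1}t_j\Bigr)^T .$$

No two extreme matrices share a weight vector, so every certificate of degree $0$ has at least $2^k$ leaves. No finite list of weight vectors serves all of $\boldsymbol C$. Yet a single rule of degree $1$ does.

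Several questions remain. Corollary 1 places the growth rate of $d(k)$ between $\sqrt2$ and $2$, and we do not know its value. We also do not know whether the degree is bounded by a polynomial in the input length, or by a polynomial in $k$ when exactly two objectives contain intervals.

## 6 Conclusion

The sufficient condition of Bitran and Hladík is the first level of a hierarchy indexed by the degree of the weights. The hierarchy becomes exact at a level that depends only on the number $k$ of intervals. In the worst case this level is $2^{\Theta(k)}$, already for non-degenerate basic solutions; our example for this uses data with exponentially many digits. If only one objective is uncertain, degree $k$ is enough, but even with small integer data each additional degree can save no more than half of the branch & bound leaves.
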